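# Mollification on the Wasserstein Space That Preserves Monotonicity and Lipschitz Constants

Claude

*Autonomous unpublished manuscript*

## Abstract

The classical theory of mean field game master equations on long time intervals needs couplings $F(x,\mu)$ that are both smooth and monotone. Mollification supplies smoothness, but Mou and Zhang found that their mollifier on the Wasserstein space loses Lasry–Lions monotonicity, and they doubted that any reasonable mollifier could keep it. We construct one that does. It is an explicit linear averaging operator, its outputs have bounded derivatives of all orders, and it increases no Lipschitz constant, either in $x$ or in any Wasserstein distance. After adding a convex function of $x$, it also preserves displacement monotonicity, with the same Lipschitz constants. The design resembles that of Lipschitz Transformers: the point $x$ and the measure $\mu$ pass through the same nonexpansive layers. For Lipschitz couplings we also obtain monotone approximants that depend on only finitely many integrals of $\mu$.

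## 1 Introduction

In a mean field game, a player at position $x$ in a population with distribution $\mu$ pays a cost $F(x,\mu)$, called a coupling. The standard global existence theorems for the master equation assume that the couplings are smooth in both variables and monotone. Monotonicity is meant either in the sense of Lasry & Lions (2007), as in Cardaliaguet et al. (2019) and Carmona & Delarue (2018), or in the displacement sense (Ahuja, 2016; Gangbo et al., 2022).

For nonsmooth monotone data, one would like to mollify, apply the smooth theory, and pass to the limit. Mou & Zhang (2019) built a mollifier on the Wasserstein space over $\mathbb R^d$ for this purpose. It does not preserve monotonicity, so their mollified master equations are solved classically only for short times. In their introduction they doubt that "any reasonable mollifier" could inherit the monotonicity condition.

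Our construction has a parallel in the work of Furuya et al. (2026) on Transformers. They approximate functions of a query $x$ and a context measure $\mu$ on a compact domain without enlarging the Lipschitz constant in either variable. Their layers are $1$-Lipschitz gradient-descent steps $T$, acting on both arguments by $(x,\mu)\mapsto(T(x),T_\sharp\mu)$. Their proof reads the context through integrals of test functions, controlled by Kantorovich–Rubinstein duality. They do not consider monotonicity, but their joint action on query and context preserves the Lasry–Lions condition. Their final step takes maxima and minima, which destroys monotonicity and smoothness, whereas we take an average.

Our mollifier is
$$
M_\varepsilon F(x,\mu)=\mathbb E\,F\big(\chi(x)+\varepsilon\xi,\ (1-\tau)(\chi_\sharp\mu)*\eta_\varepsilon+\tau\rho\big),
\qquad \chi(x)=\frac{x}{1+\varepsilon\sqrt{1+|x|^2}}.
$$
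Here $\varepsilon\xi$ has a smooth density $\eta_\varepsilon$, the weight $\tau$ is small, and $\rho$ is a random probability measure with independent Fourier coefficients. We show that $M_\varepsilon$ settles the problem of Mou and Zhang, contrary to their expectation, and we also solve its analogue for displacement monotonicity.

### 1.1 Related work

**Smoothing functions of measures.** The mollifier of Mou & Zhang (2019) controls the $W_1$-Lipschitz constant up to a factor. Cosso & Martini (2023) use empirical measures of independent samples to obtain smooth approximants with the same Lipschitz constant, and Daudin et al. (2023) adapt their method to Hamiltonians. Sampling does not preserve monotonicity (Remark 2). Inf- and sup-convolutions (Lasry & Lions, 1986; Daudin et al., 2024) give only $C^{1,1}$ regularity.

The closest construction to our smoothing step is that of Cecchin & Delarue (2022). For functions of a measure on the torus, they mix with the uniform measure and convolve in finitely many Fourier coefficients. We randomize all the coefficients, so no truncation is needed and displacements of points are kept exactly. That infinite product measures smooth along small directions is classical (Fabian et al., 1983; Bogachev, 2010).

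**Nonsmooth monotone couplings.** Convolving both arguments with the same kernel is a standard way to regularize local monotone couplings; see Cardaliaguet (2017). We use this device too. By itself it does not make a general $F$ differentiable in $\mu$. The theory of monotone solutions (Bertucci, 2023; Cardaliaguet & Souganidis, 2022) avoids derivatives in $\mu$ by changing the notion of solution.

**Lipschitz-preserving approximation.** The lattice method of Anil et al. (2019) was applied to gradient-descent networks by Murari et al. (2025), and to functions of a point and a measure by Furuya et al. (2026). With the last paper we share the joint action of nonexpansive layers. For Theorem 11 we take from it the use of linear statistics of the context and a slight shrinking of the function to absorb errors in its Lipschitz constants.

### 1.2 Contributions

- **A linear mollifier that preserves Lasry–Lions monotonicity** (Theorem 9). It applies to every continuous coupling on the whole space. It preserves the Lipschitz constants in $x$ and in all $W_q$, $1\le q\le\infty$, simultaneously.
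- **Displacement monotonicity with the same constants** (Theorem 10). An explicit convex corrector makes one family of approximants preserve both monotonicity conditions, as well as their mixed and semi-monotone versions.
- **Finitely many statistics** (Theorem 11). Monotone Lipschitz couplings are limits of smooth monotone cylindrical functions with the same Lipschitz bounds.

## 2 Preliminary

### 2.1 Notation

Fix $d\ge1$ and $p\in[1,\infty)$. We write $|x|$ for the Euclidean norm and set $\langle x\rangle=\sqrt{1+|x|^2}$. Let $\mathcal P(\Omega)$ be the probability measures on $\Omega$, and $\mathcal P_p$ those on $\mathbb R^d$ with finite $p$-th moment. We write $\mu(\varphi)=\int\varphi\,d\mu$, and $T_\sharp\mu$ for a push-forward. Couplings are continuous functions on
$$\mathcal X=\mathbb R^d\times\mathcal P_p,$$
with the metric $|x-x'|+W_p(\mu,\nu)$.

For scalar or vector-valued $F$, let $\mathrm{Lip}_x(F)$ and $\mathrm{Lip}_q(F)$ be the least constants in $[0,\infty]$ such that
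$$
|F(x,\mu)-F(x',\mu)|\le \mathrm{Lip}_x(F)|x-x'|,\qquad
|F(x,\mu)-F(x,\nu)|\le \mathrm{Lip}_q(F)W_q(\mu,\nu)
$$
on the domain of $F$. The second inequality is required whenever $W_q(\mu,\nu)<\infty$. Since $W_1\le W_q$, we have $\mathrm{Lip}_q\le\mathrm{Lip}_1$.

*Flat derivatives* of $F=F^{(0)}$ are continuous functions $F^{(j)}(x,\mu,\mathbf y)$, with $\mathbf y\in(\mathbb R^d)^j$, such that
$$
F^{(j)}(x,\nu,\mathbf y)-F^{(j)}(x,\mu,\mathbf y)=\int_0^1\!\!\int F^{(j+1)}\big(x,(1-t)\mu+t\nu,\mathbf y,y'\big)\,d(\nu-\mu)(y')\,dt
$$
for compactly supported $\mu,\nu$. We write $F\in C_b^\infty(\mathcal X)$ if these exist for all $j$ and all their partial derivatives in $(x,\mathbf y)$, including those of order zero, are bounded and jointly continuous. The Lions derivatives are then $\nabla_{y_1}\cdots\nabla_{y_j}F^{(j)}$ (Carmona & Delarue, 2018, Vol. I, Section 5.4).

The Kantorovich–Rubinstein inequality $|\mu(\varphi)-\nu(\varphi)|\le\mathrm{Lip}(\varphi)W_1(\mu,\nu)$ gives
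$$
\mathrm{Lip}_1(F)\le\sup|\nabla_yF^{(1)}|. \tag{1}
$$

We call $F$ *locally Lipschitz in $x$* if $\sup_{\mu\in\mathcal P(Q)}\mathrm{Lip}(F(\cdot,\mu)|_Q)<\infty$ for every closed cube $Q$. In that case we define each component of $\nabla_xF$ as the limit of difference quotients with step $1/n$, and as zero where the limit does not exist. This function is jointly Borel.

### 2.2 Monotone couplings

For random vectors $X,Y$ with laws $\mu,\nu$, set
$$
\begin{aligned}
\mathsf L(F;X,Y)&=\mathbb E\big[F(X,\mu)-F(X,\nu)-F(Y,\mu)+F(Y,\nu)\big],\\
\mathsf D(F;X,Y)&=\mathbb E\big[(\nabla_xF(X,\mu)-\nabla_xF(Y,\nu))\cdot(X-Y)\big].
\end{aligned}
$$
Thus $\mathsf L(F;X,Y)=\int(F(\cdot,\mu)-F(\cdot,\nu))\,d(\mu-\nu)$.

**Definition 1.** Let $\alpha\in\mathbb R$ and $\beta,\lambda\ge0$. A coupling $F$, assumed locally Lipschitz in $x$ if $\beta>0$, is *$(\alpha,\beta,\lambda)$-monotone* if
$$
\alpha\,\mathsf L(F;X,Y)+\beta\,\mathsf D(F;X,Y)\ge-\lambda\,\mathbb E|X-Y|^2 \tag{2}
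$$
for all bounded $X,Y$ with absolutely continuous laws. The case $(1,0,0)$ is *Lasry–Lions monotonicity*, and $(0,1,0)$ is *displacement monotonicity*.

The restriction on $X,Y$ makes our hypotheses weaker than the usual ones. It admits, for example, the displacement monotone coupling $\int|x-y|\,d\mu(y)$. For our approximants we prove (2) for all $X,Y\in L^p$.

**Remark 2.** Suppose a continuous product $\varphi(x)u(\mu)$, with $\varphi$ nonconstant, is Lasry–Lions monotone. By continuity,
$$(\mu(\varphi)-\nu(\varphi))(u(\mu)-u(\nu))\ge0$$
for all compactly supported $\mu,\nu$. If $\mu(\varphi)=\nu(\varphi)$, small perturbations give the first factor either sign, so $u(\mu)=u(\nu)$. Hence $u$ is a function of $\mu(\varphi)$, and the two arguments cannot be smoothed in unrelated ways.

For instance, let $d=1$ and let $\bar\mu$ be the mean of $\mu$. The coupling $x\bar\mu^3$ is monotone. Its average over empirical measures of $n$ samples is not, because that average also depends on the variance.

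Maxima fail as well. Both $x\bar\mu$ and $0$ are monotone, but $\max\{x\bar\mu,0\}$ has $\mathsf L=-1/2$ at $\mu=\delta_1$, $\nu=(\delta_4+\delta_{-3})/2$.

## 3 Monotonicity-preserving layers

Throughout, $\varepsilon\in(0,1/2]$ and
$$
B=\{|x|\le1/\varepsilon\},\qquad Q=[-2/\varepsilon,2/\varepsilon]^d,\qquad \tau=\varepsilon^{2p}.
$$
We also set
$$
\|F\|_\varepsilon=\sup_{Q\times\mathcal P(Q)}|F|,\qquad
\Lambda_\varepsilon(F)=\sup_{\mu\in\mathcal P(Q)}\mathrm{Lip}(F(\cdot,\mu)|_Q).
$$
The first quantity is finite by compactness, and the second is at most $\mathrm{Lip}_x(F)$.

### 3.1 Compression layer

The first layer maps $\mathbb R^d$ into $B$. Such a map bends straight lines, which can destroy displacement monotonicity. We therefore pair it with a convex function that compensates for the bending.

**Definition 3.** Let $\chi:\mathbb R^d\to B$ and $h:\mathbb R^d\to\mathbb R$ be smooth, with bounded derivatives of every positive order. The pair $(\chi,h)$ is *admissible* if $\chi$ is $1$-Lipschitz and $v\cdot\chi+h$ is convex for every $|v|\le1$. It is *tight* if, in addition, all these functions $v\cdot\chi+h$ are $1$-Lipschitz.

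**Lemma 4.**

1. *The following pair is admissible and tight:*
$$
\chi(x)=\frac{x}{1+\varepsilon\langle x\rangle},\qquad h(x)=\frac{\varepsilon\langle x\rangle^2}{1+\varepsilon\langle x\rangle}.
$$
2. *There is an admissible pair with $\chi(x)=x$ and $h(x)=0$ for $|x|\le1/(4\varepsilon)$.*

*In both cases $|\chi(x)|\le|x|$, the derivatives of each positive order are bounded uniformly in $\varepsilon$, and $D^2(v\cdot\chi+h)\preceq C_0\varepsilon I$ for $|v|\le1$. Here $C_0=5$ in the first case, and $C_0$ depends only on $d$ in the second.*

The proof is in Appendix A. Both maps $\chi$ are radial and $1$-Lipschitz, so $\chi=\mathrm{id}-\nabla g$ with $0\preceq D^2g\preceq2I$. They are thus nonexpansive gradient-descent steps. As in Furuya et al. (2026), we let them act on both arguments:
$$
G^\chi(x,\mu)=G(\chi(x),\chi_\sharp\mu).
$$

**Lemma 5.** *Let $(\chi,h)$ be a pair from Lemma 4. Let $G$ and $\nabla_xG$ be continuous on $B\times\mathcal P(B)$, let $\Lambda\ge\sup|\nabla_xG|$, and let $H$ be either $G^\chi$ or $G^\chi+\Lambda h$. For $X,Y\in L^p$ and $q\in[1,\infty]$:*

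1. $\mathsf L(H;X,Y)=\mathsf L(G;\chi(X),\chi(Y))$ *and* $\mathrm{Lip}_q(H)\le\mathrm{Lip}_q(G)$.
2. $\mathsf D(G^\chi+\Lambda h;X,Y)\ge\mathsf D(G;\chi(X),\chi(Y))$.
3. $\mathrm{Lip}_x(G^\chi)\le\mathrm{Lip}_x(G)$. *For the tight pair,* $\mathrm{Lip}_x(G^\chi+\Lambda h)\le\Lambda$.
4. $\mathrm{Lip}_q(\nabla_xH)\le\mathrm{Lip}_q(\nabla_xG)$ *and* $\mathrm{Lip}_x(\nabla_xH)\le\mathrm{Lip}_x(\nabla_xG)+C_0\varepsilon\Lambda$.

The proof is in Appendix B.

### 3.2 Smoothing layer

Let $\xi$ have a smooth density $\eta$ supported in the unit ball, and let $\eta_\varepsilon$ be the density of $\varepsilon\xi$. Independently, let $\zeta=(\zeta_k)_{k\ge1}$ be independent random variables with a common smooth density $\kappa$ supported in $[-1,1]$.

Let $\sigma$ be the uniform probability measure on $Q$. Let $e_0=1,e_1,e_2,\dots$ be the real trigonometric orthonormal basis of $L^2(\sigma)$. Its nonconstant members are $\sqrt2\cos(\pi\varepsilon\, n\cdot z/2)$ and $\sqrt2\sin(\pi\varepsilon\, n\cdot z/2)$, with one $n$ from each pair $\pm n\in\mathbb Z^d\setminus\{0\}$, ordered by $|n|$. For a bounded sequence $s$, define the signed measure of mass one
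$$
\rho_s=\Big(1+\sum_{k\ge1}\frac{s_k}{5k^2}\,e_k\Big)\sigma .
$$
Since $\sum_k\sqrt2/(5k^2)<1/2$, we have $\rho_\zeta\ge\sigma/2$. For $x\in B$ and $\mu\in\mathcal P(B)$, put
$$
m(\mu,\zeta)=(1-\tau)\,\mu*\eta_\varepsilon+\tau\rho_\zeta\in\mathcal P(Q),\qquad
SF(x,\mu)=\mathbb E\,F\big(x+\varepsilon\xi,m(\mu,\zeta)\big).
$$

The added mass $\tau\rho_\zeta$ does not move when $\mu$ varies. This is why the layer respects both notions of monotonicity.

**Lemma 6.** *Let $F$ be continuous.*

1. $\mathrm{Lip}_x(SF)\le\Lambda_\varepsilon(F)$ *and* $\mathrm{Lip}_q(SF)\le\mathrm{Lip}_q(F)$. *These bounds also hold for vector-valued $F$.*
2. *If $F$ is locally Lipschitz in $x$, then $\nabla_xSF=S(\nabla_xF)$.*
3. *If $F$ is $(\alpha,\beta,\lambda)$-monotone, then $SF$ satisfies (2) for all $B$-valued $X,Y$.*

The proof is in Appendix C. To describe the regularity of $SF$, introduce the test functions
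$$
c_k(x)=\mathbb E\,e_k(x+\varepsilon\xi)\quad(k\ge0),\qquad
\psi_k=\frac{5k^2(1-\tau)}{\tau}\,c_k\quad(k\ge1),
$$
and write $\mu(\psi)=(\mu(\psi_k))_{k\ge1}$.

**Lemma 7.** *For every multi-index $\gamma$,*
$$
\sum_{k\ge0}\|\partial^\gamma c_k\|_\infty+\sum_{k\ge1}\|\partial^\gamma\psi_k\|_\infty\le C_\gamma\,\varepsilon^{-|\gamma|-8d-2p}. \tag{3}
$$
*For every continuous $F$, there are infinitely Fréchet differentiable functions $\Phi_k:\ell^1\to\mathbb R$ with $\sup\|D^j\Phi_k\|\le C_j\|F\|_\varepsilon$ for all $j,k\ge0$, such that on $B\times\mathcal P(B)$,*
$$
SF(x,\mu)=\sum_{k\ge0}c_k(x)\,\Phi_k(\mu(\psi)). \tag{4}
$$
*The constants do not depend on $F$, $k$ or $\varepsilon$.*

The proof is in Appendix D.

**Definition 8.** The mollifier is $M_\varepsilon F=(SF)^\chi$. Unless stated otherwise, $\chi$ is the map of Lemma 4(1).

The operator $M_\varepsilon$ is linear and positive, and it fixes constants.

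## 4 Approximation results

### 4.1 Main results

The first theorem resolves the problem of Mou & Zhang (2019).

**Theorem 9.** *Let $F:\mathcal X\to\mathbb R$ be continuous.*

1. *$M_\varepsilon F\in C_b^\infty(\mathcal X)$. Each derivative is bounded by $C\varepsilon^{-r}\|F\|_\varepsilon$, with $C$ and $r$ independent of $F$ and $\varepsilon$.*
2. *$M_\varepsilon F\to F$ uniformly on compact subsets of $\mathcal X$ as $\varepsilon\to0$. If $\mathrm{Lip}_x(F)$ and $\mathrm{Lip}_1(F)$ are at most $L$, then*
$$|M_\varepsilon F-F|(x,\mu)\le C_d\,L\,\varepsilon\Big(1+|x|^2+\int|y|^2d\mu\Big).$$
3. *If $F$ is Lasry–Lions monotone, so is $M_\varepsilon F$.*
4. *$\mathrm{Lip}_x(M_\varepsilon F)\le\mathrm{Lip}_x(F)$, and $\mathrm{Lip}_q(M_\varepsilon F)\le\mathrm{Lip}_q(F)$ for every $q\in[1,\infty]$.*
5. *If $\nabla_xF$ exists and is continuous, then*
$$\mathrm{Lip}_q(\nabla_xM_\varepsilon F)\le\mathrm{Lip}_q(\nabla_xF),\qquad \mathrm{Lip}_x(\nabla_xM_\varepsilon F)\le\mathrm{Lip}_x(\nabla_xF)+5\varepsilon\,\mathrm{Lip}_x(F).$$

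Displacement monotonicity requires an unbounded term. Indeed, a smooth displacement monotone coupling is convex in $x$, as one sees by letting $X$ and $Y$ differ only on an event of vanishing probability. If it is also bounded, it is independent of $x$. The corrector $h$ supplies the missing term.

**Theorem 10.** *Let $F$ be continuous and locally Lipschitz in $x$. Use the pair of Lemma 4(1) if $\mathrm{Lip}_x(F)<\infty$, and that of Lemma 4(2) otherwise. Set*
$$
F_\varepsilon(x,\mu)=M_\varepsilon F(x,\mu)+\Lambda_\varepsilon(F)\,h(x).
$$

1. *$F_\varepsilon$ is smooth, with bounded derivatives of every positive order, and $F_\varepsilon\to F$ uniformly on compact sets.*
2. *$F_\varepsilon$ has every $(\alpha,\beta,\lambda)$-monotonicity property that $F$ has. In particular, Lasry–Lions and displacement monotonicity are both preserved.*
3. *$\mathrm{Lip}_x(F_\varepsilon)\le\mathrm{Lip}_x(F)$, and $\mathrm{Lip}_q(F_\varepsilon)\le\mathrm{Lip}_q(F)$ for every $q\in[1,\infty]$.*
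4. *If $\nabla_xF$ exists and is continuous, then*
$$\mathrm{Lip}_q(\nabla_xF_\varepsilon)\le\mathrm{Lip}_q(\nabla_xF),\qquad \mathrm{Lip}_x(\nabla_xF_\varepsilon)\le\mathrm{Lip}_x(\nabla_xF)+C_0\varepsilon\Lambda_\varepsilon(F).$$

The last term tends to zero when $F$ is Lipschitz in $x$. It stays bounded when $\nabla_xF$ is Lipschitz on $\mathcal X$, since then $\Lambda_\varepsilon(F)=O(1/\varepsilon)$. Such couplings, which may grow quadratically, are therefore approximated with uniform Lipschitz bounds on $\nabla_xF_\varepsilon$.

Finally, call a function *smooth cylindrical* if it has the form
$$
b(x)+\sum_{k=0}^Na_k(x)\,\Psi_k\big(\mu(a_1),\dots,\mu(a_N)\big),
$$
where $a_k\in C_b^\infty(\mathbb R^d)$, $\Psi_k\in C_b^\infty(\mathbb R^N)$, and $b$ is smooth with bounded derivatives of positive order.

**Theorem 11.** *Let $F$ be continuous, with $\mathrm{Lip}_x(F)\le L$ and $\mathrm{Lip}_q(F)\le K$ for some $q\in[1,\infty]$ and $L,K\in(0,\infty)$. Then $F$ is the limit, uniformly on compact sets, of smooth cylindrical functions that satisfy the same two bounds, are Lasry–Lions monotone if $F$ is, and are displacement monotone if $F$ is.*

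### 4.2 Proof of Theorems 9 and 10

Write $G=SF$, and let $(\chi,h)$ be either pair from Lemma 4.

**Smoothness.** Put $\tilde\psi=\psi\circ\chi$. By (3) and Lemma 4, $\tilde\psi:\mathbb R^d\to\ell^1$ is smooth, and each derivative is bounded by a constant times a power of $1/\varepsilon$. The map $\mu\mapsto\mu(\tilde\psi)\in\ell^1$ is affine. It is $W_1$-Lipschitz by the Kantorovich–Rubinstein inequality, applied in each coordinate. By (4) and the chain rule, $M_\varepsilon F$ has the flat derivatives
$$
\sum_{k\ge0}c_k(\chi(x))\,D^j\Phi_k\big(\mu(\tilde\psi)\big)\big[\tilde\psi(y_1),\dots,\tilde\psi(y_j)\big].
$$
By Lemma 7, this series and all its termwise derivatives in $(x,\mathbf y)$ converge uniformly and obey the stated bounds. This proves Theorem 9(1) and the smoothness in Theorem 10(1).

**Convergence.** For $\nu\in\mathcal P(B)$ and every $\zeta$,
$$
W_p(m(\nu,\zeta),\nu)\le\tau^{1/p}\operatorname{diam}Q+\varepsilon=(4\sqrt d+1)\varepsilon .
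$$
Hence every point at which $F$ is evaluated in $M_\varepsilon F(x,\mu)$ lies within distance
$$
|\chi(x)-x|+\|\chi-\mathrm{id}\|_{L^p(\mu)}+(4\sqrt d+2)\varepsilon \tag{5}
$$
of $(x,\mu)$. We have $|\chi(y)-y|\le2|y|$, and $\chi\to\mathrm{id}$ locally uniformly. Compact subsets of $\mathcal P_p$ have uniformly integrable $p$-th moments. So (5) tends to zero uniformly on each compact set $\mathcal K\subset\mathcal X$.

Continuity of $F$ and compactness of $\mathcal K$ give
$$\sup\{|F(w)-F(w')|:\ w\in\mathcal K,\ \operatorname{dist}(w,w')\le t\}\to0\quad\text{as }t\to0.$$
Thus $M_\varepsilon F\to F$ uniformly on $\mathcal K$.

The bound (5) also holds with $W_1$ and $L^1(\mu)$ in place of $W_p$ and $L^p(\mu)$. For the tight pair, $|\chi(y)-y|\le\varepsilon\langle y\rangle^2$, which gives the rate in Theorem 9(2).

In Theorem 10, the corrector lies between $0$ and $\mathrm{Lip}_x(F)\,\varepsilon\langle x\rangle^2$ in the first case. It vanishes for $|x|\le1/(4\varepsilon)$ in the second. Hence $F_\varepsilon\to F$ uniformly on compact sets.

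**Monotonicity.** If $F$ is Lasry–Lions monotone, Lemmas 5(1) and 6(3) give
$$\mathsf L(M_\varepsilon F;X,Y)=\mathsf L(G;\chi(X),\chi(Y))\ge0.$$
In the setting of Theorem 10, Lemma 6(1) allows the choice $\Lambda=\Lambda_\varepsilon(F)$ in Lemma 5. If $F$ is $(\alpha,\beta,\lambda)$-monotone, then
$$
\begin{aligned}
(\alpha\mathsf L+\beta\mathsf D)(F_\varepsilon;X,Y)
&\ge(\alpha\mathsf L+\beta\mathsf D)(G;\chi(X),\chi(Y))\\
&\ge-\lambda\,\mathbb E|\chi(X)-\chi(Y)|^2\ \ge\ -\lambda\,\mathbb E|X-Y|^2 .
\end{aligned}
$$

**Lipschitz constants.** Theorems 9(4) and 10(3) follow from Lemma 6(1) and parts 1 and 3 of Lemma 5. If $\nabla_xF$ is continuous, then $\nabla_xG=S(\nabla_xF)$. Applying Lemma 6(1) to $\nabla_xF$ and then using Lemma 5(4) gives Theorems 9(5) and 10(4). ∎

**Remark 12.** The mollifier also approximates derivatives. Suppose $F$ has flat derivatives up to order $j$. Since $m(\chi_\sharp\mu,\zeta)$ is affine in $\mu$, a $j$-th flat derivative of $M_\varepsilon F$ is
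$$
(1-\tau)^j\,\mathbb E\,F^{(j)}\big(\chi(x)+\varepsilon\xi,\ m(\chi_\sharp\mu,\zeta),\ \chi(y_1)+\varepsilon\xi_1,\dots,\chi(y_j)+\varepsilon\xi_j\big),
$$
where the $\xi_i$ are independent copies of $\xi$. Moreover, $\chi\to\mathrm{id}$ in $C^\infty_{\rm loc}$. If $F^{(j)}$ has jointly continuous derivatives in $(x,\mathbf y)$ up to some order, the convergence argument above therefore applies to all of them.

### 4.3 Proof of Theorem 11

Use the tight pair. Let $\Pi_N$ set all coordinates after the $N$-th to zero, and truncate (4):
$$
G_N(x,\mu)=\sum_{k=0}^Nc_k(x)\,\Phi_k(\Pi_N\mu(\psi)),\qquad R_N=SF-G_N .
$$

**Lemma 13.** *Fix $\varepsilon$. For all large $N$, each of*
$$\sup|R_N|,\quad \mathrm{Lip}_x(R_N),\quad \mathrm{Lip}_1(R_N),\quad \mathrm{Lip}_x(\nabla_xR_N),\quad \mathrm{Lip}_1(\nabla_xR_N)$$
*is at most $\varepsilon^2$ on $B\times\mathcal P(B)$. If $F$ is Lasry–Lions monotone, then for all large $N$ we also have $\mathsf L(G_N;X,Y)\ge0$ for all $B$-valued $X,Y$.*

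The proof is in Appendix E. Choose such an $N$ and set $H=G_N+\varepsilon^2|x|^2$. For $B$-valued $X,Y$,
$$
|\mathsf D(R_N;X,Y)|\le\varepsilon^2\,\mathbb E|X-Y|^2+\varepsilon^2(\mathbb E|X-Y|)^2\le2\varepsilon^2\,\mathbb E|X-Y|^2 .
$$
The quadratic term contributes exactly $2\varepsilon^2\,\mathbb E|X-Y|^2$ to $\mathsf D$ and nothing to $\mathsf L$. Hence
$$\mathsf D(H;X,Y)\ge\mathsf D(SF;X,Y),\qquad \mathsf L(H;X,Y)=\mathsf L(G_N;X,Y).$$
By Lemmas 6 and 13, $H$ inherits each of the two monotonicity properties from $F$. It also satisfies $|\nabla_xH|\le L+3\varepsilon$ and $\mathrm{Lip}_q(H)\le K+\varepsilon^2$ on $B\times\mathcal P(B)$.

Define
$$
\widetilde F_\varepsilon=t_\varepsilon\big(H^\chi+(L+3\varepsilon)h\big),\qquad
t_\varepsilon=\min\Big\{\frac L{L+3\varepsilon},\ \frac K{K+\varepsilon^2}\Big\}.
$$
Lemma 5 gives the required monotonicity and both Lipschitz bounds. The function is smooth cylindrical with $a_k=c_k\circ\chi$, because $\psi_k$ is a multiple of $c_k$. Finally, $t_\varepsilon\to1$, $0\le h\le\varepsilon\langle x\rangle^2$, and $|H^\chi-M_\varepsilon F|\le\varepsilon^2\langle x\rangle^2$. Theorem 9(2) now gives convergence. ∎

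## 5 Discussion

Smoothness and monotonicity can be obtained together on the Wasserstein space, with no loss in the Lipschitz constants of the coupling. The construction moves the point and the measure by the same layers, and it smooths the dependence on the measure by adding random mass that does not move.

These are results about the data of a mean field game. They allow global theorems for smooth monotone data to be applied along an approximating sequence, provided the remaining hypotheses of those theorems hold. Passing to the limit requires a stability estimate for the equation at hand, which we do not study here.

We have not optimized the powers of $1/\varepsilon$ in the derivative bounds. Definition 1 also covers only conditions that are linear in $F$ and concern a coupling alone. Conditions that are quadratic in the second derivatives, and conditions on nonseparable Hamiltonians, need a separate analysis.

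## A Proof of Lemma 4

**(1)** For $w\in\mathbb R^{d+1}$ with $|w|\le1$, consider
$$
u(z)=\frac{w\cdot z+|z|^2}{1+|z|},\qquad z\in\mathbb R^{d+1}\setminus\{0\}.
$$
With $w=(v,0)$ we have $v\cdot\chi(x)+h(x)=\varepsilon^{-1}u(\varepsilon x,\varepsilon)$. We show that $|\nabla u|\le1$ and $0\preceq D^2u\preceq5I$.

Put $r=|z|$, $e=z/r$ and $\theta=1/(1+r)$. Write $w=ae+b$ with $b\perp e$, so that
$$|b|^2\le1-a^2\le2(1-a).$$
Since $u=\theta(w\cdot z+1)+r-1$, differentiation gives
$$
\nabla u=\big(1-\theta^2(1-a)\big)e+\theta b .
$$
Therefore
$$
|\nabla u|^2\le\big(1-\theta^2(1-a)\big)^2+\theta^2(1-a^2)=1-\theta^2(1-\theta^2)(1-a)^2\le1 .
$$

Next, differentiate along the direction $se+t$, where $s\in\mathbb R$ and $t\perp e$. We have
$$
r'=s,\qquad r''=|t|^2/r,\qquad \theta'=-\theta^2s,\qquad \theta''=2\theta^3s^2-\theta^2|t|^2/r .
$$
It follows that
$$
\begin{aligned}
u''&=\theta''(ar+1)+2\theta'(as+b\cdot t)+r''\\
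&=2\theta^3(1-a)s^2-2\theta^2s\,b\cdot t+\big(\theta+\theta^2(1-a)\big)|t|^2\\
&=\theta|t-\theta sb|^2+\theta^3\big(2(1-a)-|b|^2\big)s^2+\theta^2(1-a)|t|^2 .
\end{aligned}
$$
The last line is nonnegative. The middle line is at most $4s^2+2|s||t|+3|t|^2\le5(s^2+|t|^2)$.

Thus $v\cdot\chi+h$ is convex and $1$-Lipschitz, with Hessian at most $5\varepsilon I$. The identity
$$
v\cdot\chi=\tfrac12\big[(v\cdot\chi+h)-(-v\cdot\chi+h)\big] \tag{6}
$$
shows that $\chi$ is $1$-Lipschitz. Clearly $|\chi(x)|\le\min\{|x|,1/\varepsilon\}$.

For the higher derivatives, put $A=1+\varepsilon\langle x\rangle$. Then $|\partial^\gamma A|\le C_\gamma A\langle x\rangle^{-|\gamma|}$, and so $|\partial^\gamma(1/A)|\le C'_\gamma\langle x\rangle^{-|\gamma|}$, uniformly in $\varepsilon$. The Leibniz rule applied to $\chi=x/A$ and $h=\langle x\rangle-\langle x\rangle/A$ gives the claimed bounds.

**(2)** Choose a smooth $\varphi:[0,\infty)\to[0,1]$ with $|\varphi'|\le1$, with $\varphi(r)=r$ on $[0,1/2]$, and with $\varphi=0$ on $[3,\infty)$. Set $\chi_1(x)=\varphi(|x|)x/|x|$. Its Jacobian is symmetric, with radial eigenvalue $\varphi'(r)$ and tangential eigenvalue $\varphi(r)/r$. So $\chi_1$ is $1$-Lipschitz and $|\chi_1(x)|\le|x|$.

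Choose a smooth convex $g$ that vanishes on $[0,1/4]$, with $g''$ compactly supported and positive on $(1/4,4)$. The Hessian of $g(|x|)$ has radial eigenvalue $g''(r)$ and tangential eigenvalue $g'(r)/r$. Both are bounded below by a positive constant on $\{1/2\le|x|\le3\}$, which contains the support of $D^2\chi_1$.

Hence, for $h_1(x)=Cg(|x|)$ with $C$ large, all the functions $v\cdot\chi_1+h_1$ with $|v|\le1$ are convex. All derivatives of $\chi_1$ and $h_1$ of positive order are bounded. The pair
$$\chi(x)=\chi_1(\varepsilon x)/\varepsilon,\qquad h(x)=h_1(\varepsilon x)/\varepsilon$$
has the required properties. ∎

## B Proof of Lemma 5

**(1)** A function of $x$ alone contributes nothing to $\mathsf L$ or to $\mathrm{Lip}_q$. The claims follow because $\chi(X)$ has law $\chi_\sharp\mu$ and $W_q(\chi_\sharp\mu,\chi_\sharp\nu)\le W_q(\mu,\nu)$.

**(2)** For $|v|\le\Lambda$, the function $u_v=v\cdot\chi+\Lambda h$ is convex. By the chain rule,
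$$
\nabla_x(G^\chi+\Lambda h)(x,\mu)=\nabla u_v(x)\quad\text{at}\quad v=\nabla_xG(\chi(x),\chi_\sharp\mu). \tag{7}
$$
Let $V=\nabla_xG(\chi(X),\chi_\sharp\mu)$ and $V'=\nabla_xG(\chi(Y),\chi_\sharp\nu)$. Convexity gives, pointwise,
$$
\nabla u_V(X)\cdot(X-Y)\ge u_V(X)-u_V(Y),\qquad
\nabla u_{V'}(Y)\cdot(Y-X)\ge u_{V'}(Y)-u_{V'}(X).
$$
When we add these inequalities, the values of $h$ cancel:
$$
\big(\nabla u_V(X)-\nabla u_{V'}(Y)\big)\cdot(X-Y)\ge(V-V')\cdot(\chi(X)-\chi(Y)).
$$
Taking expectations proves the claim.

**(3)** The first bound holds because $\chi$ is $1$-Lipschitz. The second follows from (7), since tightness gives $|\nabla u_v|\le\Lambda$.

**(4)** The vector $\nabla u_v(x)=D\chi(x)^\top v+\Lambda\nabla h(x)$ is $1$-Lipschitz in $v$. For $|v|\le\Lambda$, it is $C_0\varepsilon\Lambda$-Lipschitz in $x$ by Lemma 4. By (6), both statements also hold for $D\chi(x)^\top v$. Substituting $v=\nabla_xG(\chi(x),\chi_\sharp\mu)$ gives the bounds for both choices of $H$. ∎

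## C Proof of Lemma 6

Let $X,Y$ be $B$-valued with laws $\mu,\nu$, and fix $\zeta$. On an enlarged probability space take $\xi$, a vector $Z$ with law $\rho_\zeta$, and an event $E$ of probability $\tau$. Choose them independent of each other and of $(X,Y)$. Define
$$
(X^\zeta,Y^\zeta)=
\begin{cases}
(X+\varepsilon\xi,\ Y+\varepsilon\xi)&\text{outside }E,\\
(Z,Z)&\text{on }E.
\end{cases}
$$
These vectors are bounded and have the absolutely continuous laws $m(\mu,\zeta)$ and $m(\nu,\zeta)$. Moreover,
$$
X^\zeta-Y^\zeta=(X-Y)\mathbf 1_{E^c}. \tag{8}
$$

**(1)** By (8), $W_q(m(\mu,\zeta),m(\nu,\zeta))\le W_q(\mu,\nu)$. Also, $x+\varepsilon\xi\in Q$ for $x\in B$. So both Lipschitz bounds hold for each $(\xi,\zeta)$, and they survive averaging.

**(2)** For fixed $\zeta$, the function $F(\cdot,m(\mu,\zeta))$ is Lipschitz on $Q$. By Rademacher's theorem, it is almost surely differentiable at $x+\varepsilon\xi$. Dominated convergence gives the formula.

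**(3)** On $E$, the integrands defining $\mathsf L(F;X^\zeta,Y^\zeta)$ and $\mathsf D(F;X^\zeta,Y^\zeta)$ vanish. Outside $E$, the difference $X^\zeta-Y^\zeta=X-Y$ does not depend on $(\xi,\zeta)$. Fubini's theorem therefore gives
$$
\mathbb E_\zeta\,\mathsf L(F;X^\zeta,Y^\zeta)=(1-\tau)\,\mathsf L(SF;X,Y).
$$
If $\beta>0$, part (2) gives in the same way
$$
\mathbb E_\zeta\,\mathsf D(F;X^\zeta,Y^\zeta)=(1-\tau)\,\mathsf D(SF;X,Y).
$$
By (8), $\mathbb E|X^\zeta-Y^\zeta|^2=(1-\tau)\,\mathbb E|X-Y|^2$. Now apply the monotonicity of $F$ to $(X^\zeta,Y^\zeta)$, average over $\zeta$, and divide by $1-\tau$. ∎

## D Proof of Lemma 7

**Step 1: the test functions.** The frequency $n$ of $e_k$ satisfies $|n|\ge c_dk^{1/d}$. Differentiating $c_k(x)=\int e_k(z)\eta_\varepsilon(z-x)\,dz$ gives, for $k\ge1$,
$$
\|\partial^\gamma c_k\|_\infty\le\sqrt2\,\varepsilon^{-|\gamma|}\,\big|\widehat{\partial^\gamma\eta}(\pi\varepsilon^2n/2)\big|\le C_\gamma\,\varepsilon^{-|\gamma|-8d}\,k^{-4}.
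$$
Here we used that the Fourier transform of $\partial^\gamma\eta$ at $\omega$ is $O(|\omega|^{-4d})$. This proves (3).

**Step 2: convolution in infinitely many variables.** Let $f:\mathbb R^{\mathbb N}\to[-1,1]$ be Borel, and put $\Phi(s)=\mathbb Ef(\zeta+s)$ for $s\in\ell^1$. We claim that $\Phi$ is infinitely Fréchet differentiable, with
$$
\|D^j\Phi\|\le C_j:=\max_{0\le i\le j}\|\kappa^{(i)}\|_{L^1}^{\,j}.
$$

The laws of $\zeta_k+s_k$ and $\zeta_k+s'_k$ can be coupled so that the two variables differ with probability at most $\frac12\|\kappa'\|_{L^1}|s_k-s'_k|$. Couple the coordinates independently and take a union bound. This gives
$$|\Phi(s)-\Phi(s')|\le\|\kappa'\|_{L^1}\|s-s'\|_{\ell^1},$$
so $\Phi$ is continuous.

On sequences supported in the first $N$ coordinates,
$$
\Phi(s)=\int_{\mathbb R^N}\mathbb E\,f(z,\zeta_{N+1},\zeta_{N+2},\dots)\prod_{k\le N}\kappa(z_k-s_k)\,dz .
$$
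This function is smooth, and each partial derivative of order $j$ is bounded by $C_j$, independently of $N$.

The norm of a multilinear form on $\ell^1$ is the supremum of the absolute values of its coefficients. So at each finitely supported $s$, the partial derivatives of order $j$ define a form $A_j(s)$ on $\ell^1$ of norm at most $C_j$. For finitely supported $s$ and $t$, Taylor's formula applied to each coefficient gives
$$
\|A_j(s+t)-A_j(s)\|\le C_{j+1}\|t\|_{\ell^1},
$$
$$
\|A_j(s+t)-A_j(s)-A_{j+1}(s)[t]\|\le\tfrac12C_{j+2}\|t\|_{\ell^1}^2 .
$$
The first inequality extends each $A_j$ continuously to $\ell^1$, and $A_0=\Phi$ by continuity of $\Phi$. The second inequality then holds on all of $\ell^1$ and shows that $DA_j=A_{j+1}$. This proves the claim.

**Step 3: the expansion.** For $x\in B$, the law of $x+\varepsilon\xi$ is supported in $Q$. Its density with respect to $\sigma$ is the uniformly convergent Fourier series $\sum_{k\ge0}c_k(x)e_k$. Comparing Fourier coefficients gives
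$$
m(\mu,\zeta)=\rho_{\tau(\zeta+\mu(\psi))},\qquad\mu\in\mathcal P(B). \tag{9}
$$

Let $\Sigma$ be the set of bounded sequences $s$ with $\rho_{\tau s}\ge0$. Define
$$
f_k(s)=\int_QF(z,\rho_{\tau s})\,e_k(z)\,d\sigma(z)\quad\text{for }s\in\Sigma,
$$
and set $f_k=0$ elsewhere. Each set $\Sigma\cap[-n,n]^{\mathbb N}$ is compact in the product topology, and $f_k$ is continuous on it. Thus $f_k$ is Borel, and $|f_k|\le\|F\|_\varepsilon$.

By Step 2, the functions $\Phi_k(s)=\mathbb Ef_k(\zeta+s)$ satisfy the stated bounds. Inserting the Fourier series and (9) into the definition of $SF$ proves (4). ∎

## E Proof of Lemma 13

**Step 1: the remainder.** Write
$$
R_N(x,\mu)=\sum_{k>N}c_k(x)\,\Phi_k(\mu(\psi))+\sum_{k\le N}c_k(x)\,\Delta_{k,N}(\mu),
$$
where $\Delta_{k,N}(\mu)=\Phi_k(\mu(\psi))-\Phi_k(\Pi_N\mu(\psi))$. Let
$$t_N=\sum_{k>N}\big(\|\psi_k\|_\infty+\|\nabla\psi_k\|_\infty\big).$$
By (3), $t_0<\infty$ and $t_N\to0$.

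Lemma 7 gives $|\Delta_{k,N}|\le C_1\|F\|_\varepsilon t_N$. A flat derivative of $\Delta_{k,N}$ is
$$
D\Phi_k(\mu(\psi))[\psi(y)]-D\Phi_k(\Pi_N\mu(\psi))[\Pi_N\psi(y)].
$$
Its gradient in $y$ is bounded by $(C_1+C_2t_0)\|F\|_\varepsilon t_N$. By (1), this also bounds $\mathrm{Lip}_1(\Delta_{k,N})$.

The functions $\mu\mapsto\Phi_k(\mu(\psi))$ are bounded and $W_1$-Lipschitz uniformly in $k$. Since $\sum_k\|c_k\|_{C^2}<\infty$, all five quantities in the lemma tend to zero as $N\to\infty$.

**Step 2: monotonicity.** For $\mu\in\mathcal P(B)$, put $m_N(\mu)=\rho_{\tau(\zeta+\Pi_N\mu(\psi))}$. By (9), its density with respect to $\sigma$ differs from that of $m(\mu,\zeta)$ by at most $\sqrt2\sum_{k>N}\|c_k\|_\infty$. The latter density is at least $\tau/2$. So for large $N$, the measure $m_N(\mu)$ is an absolutely continuous probability measure on $Q$, for all $\mu$ and $\zeta$.

By the definition of $\Phi_k$,
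$$
G_N(x,\mu)=\mathbb E_\zeta\int_QF(z,m_N(\mu))\sum_{k=0}^Nc_k(x)e_k(z)\,d\sigma(z).
$$
We also have
$$
m_N(\mu)-m_N(\nu)=(1-\tau)\sum_{k=0}^N(\mu-\nu)(c_k)\,e_k\,\sigma .
$$
For $X,Y$ with laws $\mu,\nu$, these two identities give
$$
(1-\tau)\,\mathsf L(G_N;X,Y)=\mathbb E_\zeta\int\big(F(\cdot,m_N(\mu))-F(\cdot,m_N(\nu))\big)\,d\big(m_N(\mu)-m_N(\nu)\big).
$$
The right-hand side is nonnegative when $F$ is Lasry–Lions monotone. ∎
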